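\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sp}{\mathbf{S}_+}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\gl}{\mathfrak{gl}}

\title{Sharp minimax covariance estimation on totally geodesic families}
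\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diagonal, separable, and many other covariance families contain the whole geodesic through any two of their members. We determine how accurately a member of such a family can be estimated, in the natural distance, from $q$ independent zero-mean Gaussian observations. If the family has dimension $p$ and Ricci curvature at least $-\kappa$, and if $q\ge C(1+\kappa)$, then the minimax mean squared error lies between $2p/(q+2\kappa)$ and $(2p/q)(1+C(1+\kappa)/q)$. The constant $C$ is universal. There are no logarithmic factors, and the size $n$ of the matrices, which may far exceed $q$, does not appear. The upper bound is achieved by the natural projection of a posterior barycenter. We also show that natural projection of a rescaled sample covariance has mean squared error at most $2p/(q-n-1)$ for $q\ge n+2$. On certain families, maximum likelihood is worse than this by an unbounded factor when $2n\le q=o(n^{4/3})$.
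\end{abstract}

\section{Introduction}\label{sec:intro}

A structured covariance model is useful to the extent that it reduces the amount of data needed for an accurate estimate. Musolas, Smith, and Marzouk \cite{MSM} build such models by joining anchor matrices with geodesics, and they measure errors in the natural distance on the positive-definite cone. They select a member of the model by \emph{natural projection}, that is, by minimizing the distance to the sample covariance. This procedure is consistent, and it agrees locally with maximum likelihood. It requires the sample size $q$ to be at least the matrix size $n$, however, and for smaller samples they turn to the likelihood. Their analysis leaves open how much accuracy a geodesic family can deliver at a finite sample size, and whether either estimator delivers it.

We address these questions for all \emph{totally geodesic} families, which are those closed under the geodesic construction. For a fixed family of dimension $p$, classical asymptotics predict a mean squared error of $2p/q$ as $q\to\infty$. They do not say how large $q$ must be, and one might expect the answer to involve $p$, $n$, and the algebraic details of the family. We show that a single intrinsic quantity suffices. For zero-mean Gaussian data whose covariance lies in a family with Ricci curvature at least $-\kappa$, the minimax risk is
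\begin{equation}\label{eq:intro}
\frac{2p}{q}\Bigl(1+O\Bigl(\frac{1+\kappa}{q}\Bigr)\Bigr)\qquad\text{whenever } q\ge C(1+\kappa),
\end{equation}
with universal constants. For example, separable covariances on a square space--time grid have $\kappa=1/4$. A fixed number of observations therefore brings the risk within one percent of $2p/q$, however fine the grid.

Totally geodesic families have been studied from several directions. Geodesic convexity of the Gaussian likelihood was emphasized in \cite{Wiesel}. The existence of its maximizer is related to invariant theory in \cite{AKRS}, and the sample sizes needed for existence in separable models are studied in \cite{DM,DKH}. Smith \cite{Smith} derived intrinsic Cram\'er--Rao bounds with curvature corrections. The closest finite-sample results concern Kronecker products of matrices of sizes $a_1,\dots,a_k$. For fixed $k$, Franks, Oliveira, Ramachandran, and Walter \cite{FORW} show that maximum likelihood has an error of optimal order when $q\gtrsim\max a_i^3/n$, and for $k=2$ they reach $q\gtrsim\max a_i^2/n$ up to logarithms. He and Cheng \cite{HC} recently reached the latter threshold for tensors. These results identify the error up to a constant factor, for one class of families. Formula \eqref{eq:intro} identifies the leading constant, and it holds for every totally geodesic family.

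Maximum likelihood cannot be used to prove \eqref{eq:intro}, because it fails to satisfy it. We use instead an estimator of Pitman type \cite{Eaton,MH}, and its analysis has two main steps. The first is to bound a posterior variance. The Riemannian form of the Brascamp--Lieb inequality \cite{BL} would require the Hessian of the negative log-likelihood to dominate the negative curvature everywhere, which it need not do. We avoid the curvature term by pairing the observations into complex vectors and applying H\"ormander's $L^2$ estimate \cite{Hormander}, following an idea of Berndtsson \cite{Berndtsson}. The resulting bound involves the inverse of a random Gram operator on a matrix Lie algebra. The second step, which is the technical core of the paper, is a dimension-free estimate of the mean of this inverse.

The contributions of this paper are thus: (1) the minimax formula \eqref{eq:intro}; (2) a bound that extends the formula for the mean of an inverse complex Wishart matrix to all matrix Lie algebras closed under adjoints; and (3) a proof that rescaled natural projection is asymptotically minimax, uniformly over totally geodesic families, when $q/n\to\infty$, while maximum likelihood is not if also $q=o(n^{4/3})$.

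Section~\ref{sec:tools} introduces the families and the estimator. Section~\ref{sec:main} states and proves the minimax theorem, using a bound on the Gram operator that is established in Section~\ref{sec:gram}. Section~\ref{sec:compare} compares natural projection with maximum likelihood, and Section~\ref{sec:case} works out examples. We conclude in Section~\ref{sec:concl}. Supporting results are collected in Appendix~\ref{sec:tech}.

\section{Tools for estimation on a totally geodesic family}\label{sec:tools}

We write $\langle Z,Z'\rangle=\tr(Z^*Z')$ and $|Z|$ for the Frobenius inner product and norm, and $\|Z\|$ for the operator norm. The letter $C$ denotes a universal constant that may change from line to line. A standard complex Gaussian matrix has independent circular entries with $\E|Y_{ij}|^2=1$.

\subsection{The geometry of the positive-definite cone}

The cone $\Sp(n)$ of real symmetric positive-definite matrices carries the metric $\tr(XA^{-1}X'A^{-1})$ at $A$. Its distance and geodesics are
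\[
d(A,B)=\bigl|\log(A^{-1/2}BA^{-1/2})\bigr|,\qquad
\varphi_{A\to B}(t)=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}.
\]
The same formulas apply to Hermitian matrices. Congruences and inversion are isometries. Both cones, and their complete totally geodesic submanifolds, are simply connected and nonpositively curved. We use the following standard consequences \cite{BH,Helgason}. The Hessian of $\frac12d^2(\cdot,B)$ is at least the identity. The logarithm map $\log_B$ is $1$-Lipschitz, as is the nearest-point projection onto a closed convex set. A probability measure $\pi$ with finite second moment has a unique \emph{barycenter} $B$, which minimizes $\int d^2(A,B)\,\pi(dA)$ and satisfies $\int\log_BA\,\pi(dA)=0$.

\subsection{Definition of the covariance family}

\begin{definition}[\textbf{Totally geodesic family}]
A \emph{totally geodesic family} is a closed submanifold $\M\subset\Sp(n)$ of dimension $p\ge1$ that contains $\varphi_{A\to B}(t)$ for all $A,B\in\M$ and $t\in\R$. We let $\kappa\ge0$ be a number such that $\Ric\ge-\kappa$ on $\M$. The nearest-point map $\Pi_\M$ is called \emph{natural projection}.
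\end{definition}

After a linear transformation of the data, we may and do assume that $I\in\M$. Then $\M=\exp V$, where $V$ is a linear space of symmetric matrices with $[V,[V,V]]\subset V$, and congruence by $A^{1/2}$ preserves $\M$ for each $A\in\M$ \cite[Chapter II.10]{BH}. If $X_1,\dots,X_p$ is an orthonormal basis of $V$, then
\begin{equation}\label{eq:ric}
\Ric(X,X)=-\frac14\sum_{i=1}^p\bigl|[X,X_i]\bigr|^2,\qquad X\in V.
\end{equation}
Let $P_V$ denote the orthogonal projection onto $V$.

\begin{lemma}[\textbf{Error of natural projection}]\label{lem:proj}
Every Hermitian positive-definite $B$ satisfies $d(I,\Pi_\M B)\le|P_V\log B|$.
\end{lemma}

\begin{proof}
Write $\Pi_\M B=e^X$. The function $t\mapsto\frac12d^2(e^{tX},B)$ has second derivative at least $|X|^2$. Its first derivative is $-\langle X,\log B\rangle$ at $t=0$ and vanishes at $t=1$. Hence $|X|^2\le\langle X,P_V\log B\rangle$.
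\end{proof}

\subsection{Complexification and the Gram operator}

\begin{definition}[\textbf{Leverage and Gram operator}]
Let $\fl$ be a nonzero complex space of $n\times n$ matrices that is closed under adjoints, and let $Z_1,\dots,Z_r$ be an orthonormal basis of Hermitian matrices. The matrix $\Omega=\sum_iZ_i^2$ does not depend on the basis, and we call $h=\|\Omega\|$ the \emph{leverage} of $\fl$. For $Y\in\C^{n\times m}$, the \emph{Gram operator} $\Gamma_Y:\fl\to\fl$ is defined by $\langle Z,\Gamma_YZ'\rangle=\langle ZY,Z'Y\rangle$.
\end{definition}

If $Y$ is standard complex Gaussian, then $\E\Gamma_Y=mI$.

A complex matrix Lie algebra $\fg$ that is closed under adjoints is reductive. It is an orthogonal sum $\fg_0\oplus\fg_1\oplus\dots\oplus\fg_J$ of its center $\fg_0$ and of simple ideals, each closed under adjoints. We write $P_\nu$ for the projection onto $\fg_\nu$, and $\fp$, $\fp_\nu$ for the Hermitian elements of $\fg$, $\fg_\nu$. The matrix $\Omega$ is a Casimir element, so it commutes with $\fg$. In particular, $\Omega=(r/n)I$ if $\fg$ acts irreducibly.

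To the family $\M$ we attach the complex span $\fg$ of $V$ and $[V,V]$. Then $\fp=V\oplus i[V,V]$, and $\fp_0\subset V$ because commutators are orthogonal to the center. The \emph{complexified family} $\N=\exp\fp$ is a totally geodesic submanifold of the Hermitian cone that contains $\M$. It is the Riemannian product of the manifolds $\N_\nu=\exp\fp_\nu$. The group $G$ generated by $\exp\fg$ acts transitively on $\N$ by congruence and respects this product.

\begin{lemma}[\textbf{Curvature controls leverage}]\label{lem:lev}
The leverage of the algebra attached to $\M$ satisfies $h\le1+8\kappa$.
\end{lemma}

\begin{proof}
Consider the positive semidefinite operator on $\fg$ given by
\[
\mathcal{L}Z=\sum_i[Z_i,[Z_i,Z]]=2\Omega Z-2\sum_iZ_iZZ_i .
\]
It preserves $V$. For $X\in V$, the maps $V\to[V,V]$ and $[V,V]\to V$ induced by $\ad X$ are adjoint to each other. Thus \eqref{eq:ric} gives $\langle X,\mathcal{L}X\rangle=-8\Ric(X,X)\le8\kappa|X|^2$. Since $\mathcal L$ commutes with $\ad\fg$, its spectral subspace for $[0,8\kappa]$ is an ideal. This ideal contains $V$, so $\|\mathcal{L}\|\le8\kappa$.

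Take a unit vector $v$ with $\Omega v=hv$. Let $s>0$ be the maximum of $|Zv|$ over unit $Z\in\fg$, fix a maximizer $Z$, and put $w=Zv/s$. The matrix $\Xi=\sum_iZ_ivw^*Z_i$ satisfies
\[
|\Xi|^2=\sum_{i,j}\langle Z_iv,Z_jv\rangle\langle Z_jw,Z_iw\rangle\le s^2h,
\]
because the first Gram matrix has norm $s^2$ and the second has trace at most $h$. Therefore
\[
8\kappa s\ge|\langle w,(\mathcal{L}Z)v\rangle|=|2hs-2\tr(Z\Xi)|\ge2s(h-\sqrt h).
\]
Now use $\sqrt h\le(1+h)/2$.
\end{proof}

\subsection{The estimation problem}

Let $y_1,\dots,y_q$ be independent draws from $N(0,\Sigma)$, where $\Sigma\in\M$.

\begin{problem}[\textbf{Minimax risk in the natural distance}]
Determine
\[
R_q(\M)=\inf_{\widehat\Sigma}\,\sup_{\Sigma\in\M}\,\E_\Sigma\,d^2(\widehat\Sigma,\Sigma),
\]
where the infimum is over all estimators with values in $\Sp(n)$.
\end{problem}

Put $m=\lfloor q/2\rfloor$, and let $Y\in\C^{n\times m}$ have columns $(y_{2k-1}+iy_{2k})/\sqrt2$. The density of $Y$ is $f_\Sigma$, where for $A\in\N$ we set
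\[
f_A(Y)=\pi^{-nm}e^{-\phi_Y(A)},\qquad \phi_Y(A)=\tr(Y^*A^{-1}Y)+m\log\det A .
\]

\begin{definition}[\textbf{Barycentric projection}]\label{def:est}
Let $\pi_Y(dA)\propto f_A(Y)\,dA$, where $dA$ is the Riemannian volume of $\N$, and let $\delta(Y)\in\N$ be the barycenter of $\pi_Y$. The \emph{barycentric projection} is $\widetilde\Sigma=\Pi_\M\delta(Y)$.
\end{definition}

By Lemma~\ref{lem:proper}, this estimator is almost surely well defined when $m>4h$. It does not require a sample covariance of full rank. By construction, $\delta(gY)=g\delta(Y)g^*$ for $g\in G$.

\section{The minimax risk}\label{sec:main}

\begin{theorem}[\textbf{Minimax risk on a totally geodesic family}]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\M\subset\Sp(n)$ be a totally geodesic family of dimension $p$ with $\Ric\ge-\kappa$. If $q\ge C(1+\kappa)$, then
\[
\frac{2p}{q+2\kappa}\;\le\;R_q(\M)\;\le\;\sup_{\Sigma\in\M}\E_\Sigma\,d^2(\widetilde\Sigma,\Sigma)\;\le\;\frac{2p}{q}\Bigl(1+C\,\frac{1+\kappa}{q}\Bigr).
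\]
The first inequality holds for every $q\ge1$.
\end{theorem}

The upper bound rests on three results. The first is proved in Section~\ref{sec:gram}.

\begin{theorem}[\textbf{Mean of the inverse Gram operator}]\label{thm:gram}
There is a universal constant $C$ with the following property. Let $\fg$ be a complex matrix Lie algebra that is closed under adjoints and has leverage $h$. Let $Y\in\C^{n\times m}$ be standard complex Gaussian, with $m\ge C(1+h)$. Then $\Gamma_Y$ is almost surely invertible, and
\[
\E\,\Gamma_Y^{-1}\preceq\frac1m\Bigl(1+\frac{Ch}{m}\Bigr)I .
\]
\end{theorem}

For $\fg=\gl(n)$ we have $h=n$, and the inverse Wishart formula gives $\E\Gamma_Y^{-1}=I/(m-n)$. Thus neither the order of the threshold nor that of the correction can be improved in general.

The second result is a variance inequality with no curvature term. Deriving such inequalities from H\"ormander's theorem by averaging over a compact group is an idea that goes back to \cite{Berndtsson}. We identify the tangent space of $\N$ at $A$ with $\fp$ through the chart $X\mapsto A^{1/2}e^XA^{1/2}$.

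\begin{proposition}[\textbf{Posterior variance}]\label{prop:var}
Suppose that $\Gamma_Y$ is invertible and that $\int_\N f_A(Y)\,dA<\infty$. Then every smooth real function $F\in L^2(\pi_Y)$ satisfies
\[
\Var_{\pi_Y}F\le\int_\N\bigl\langle\nabla F(A),\,\Gamma_{A^{-1/2}Y}^{-1}\nabla F(A)\bigr\rangle\,\pi_Y(dA).
\]
\end{proposition}

\begin{proof}
We use the following form of H\"ormander's theorem \cite[Chapter VIII, Theorem 6.1]{Demailly}. On a Stein manifold, let $\mu$ be the measure defined by a nowhere vanishing holomorphic volume form, let $\phi$ be smooth and strictly plurisubharmonic, and let $\theta$ be a $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial u=\theta$ has a solution with
\begin{equation}\label{eq:horm}
\int|u|^2e^{-\phi}\,d\mu\le\int|\theta|^2_{i\partial\bar\partial\phi}\,e^{-\phi}\,d\mu,
\end{equation}
provided that the right side is finite.

Let $G_s$ be the connected semisimple group with Lie algebra $[\fg,\fg]$, and let $\Lambda$ be any lattice in $\fp_0$. The reductive complex group $\mathcal G=G_s\times(\fg_0/i\Lambda)$ is connected, Stein, and unimodular. Its Haar measure comes from an invariant holomorphic volume form. It contains the compact group $\mathcal K=(G_s\cap U(n))\times(i\fp_0/i\Lambda)$, whose Lie algebra is $i\fp$. The map
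\[
(g_s,z)\mapsto A=(g^*g)^{-1},\qquad g=e^zg_s,
\]
is well defined from $\mathcal G$ onto $\N$. Its fibers are the orbits of left multiplication by $\mathcal K$, and it carries Haar measure to a multiple of $dA$. We pull $\phi_Y$ and $F$ back to $\mathcal G$.

In the holomorphic chart $Z\mapsto e^{-Z}g$ we have
\[
\phi_Y=|e^{-Z}gY|^2+2m\operatorname{Re}\tr Z+\text{const}.
\]
The complex Hessian at $Z=0$ is therefore $\Gamma_{gY}$. It is positive definite, because $ZgY=0$ implies $(g^{-1}Zg)Y=0$. At $g=A^{-1/2}$ the same chart gives $\partial F(Z)=\langle\nabla F(A),Z\rangle$. By $\mathcal K$-invariance, $|\bar\partial F|^2_{i\partial\bar\partial\phi_Y}$ is thus the integrand in the statement.

Apply \eqref{eq:horm} with $\theta=\bar\partial F$, and average $u$ over $\mathcal K$. Averaging preserves the equation and does not increase the norm. Now $F-u$ is holomorphic and $\mathcal K$-invariant. Since $i\fp$ spans $\fg$ over $\C$, the function $F-u$ is constant. Hence $\Var_{\pi_Y}F\le\int|u|^2\,d\pi_Y$.
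\end{proof}

The third result is a classical property of invariant models \cite{Eaton}.

\begin{lemma}[\textbf{Exchanging the truth with a posterior draw}]\label{lem:pitman}
Let $m>4h$, and let $H\ge0$ be measurable with $H(gAg^*,gY)=H(A,Y)$ for all $g\in G$. If $Y$ has density $f_I$, then $\E H(I,Y)=\E\int H(A,Y)\,\pi_Y(dA)$.
\end{lemma}

\begin{proof}
The kernel
\[
k(A,B)=\int\frac{H(A,Y)f_A(Y)f_B(Y)}{\int_\N f_{A'}(Y)\,dA'}\,dY
\]
is invariant under $G$. Congruence by $A^{-1/2}$ gives $k(A,I)=k(I,A^{-1})$. Inversion preserves $dA$, so $\int k(I,A)\,dA=\int k(A,I)\,dA$. These are the two sides of the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} By Lemma~\ref{lem:lev}, a sufficiently large $C$ ensures that $m>4h$ and that Theorem~\ref{thm:gram} applies. Congruence by $\Sigma^{1/2}$ preserves $\M$ and commutes with the estimator, so we may take $\Sigma=I$. Put $b=\|\E\Gamma_Y^{-1}\|$, and let $d_\nu$ be the distance between components in $\N_\nu$.

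Fix $Y$, and let $F_1,F_2,\dots$ be the coordinates of $A\mapsto\log_{\delta(Y)}A$ in an orthonormal basis of the directions tangent to $\N_\nu$. These functions have posterior mean zero, and their squares add up to $d_\nu^2(A,\delta(Y))$. They depend only on the component of $A$ in $\N_\nu$, and the logarithm is $1$-Lipschitz, so $\sum_k\nabla F_k\otimes\nabla F_k\preceq P_\nu$. Proposition~\ref{prop:var} yields
\[
\int d_\nu^2(A,\delta(Y))\,\pi_Y(dA)\le\int\tr\bigl(P_\nu\Gamma^{-1}_{A^{-1/2}Y}\bigr)\,\pi_Y(dA).
\]
Both integrands are invariant functions of $(A,Y)$. For the second one, note that $(gAg^*)^{-1/2}g=kA^{-1/2}$ with $k\in G$ unitary, and that conjugation by $k$ is a unitary map of $\fg$ that commutes with $P_\nu$. Applying Lemma~\ref{lem:pitman} to both sides, we find that $X=\log\delta(Y)$ satisfies
\begin{equation}\label{eq:factor}
\E|P_\nu X|^2\le\E\tr(P_\nu\Gamma_Y^{-1})\le b\dim\fp_\nu .
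\end{equation}

The law of $X$ is invariant under conjugation by $\exp(i\fp)$. This action is trivial on $\fp_0$, while the spaces $\fp_\nu$ with $\nu\ge1$ are nontrivial, irreducible, and pairwise inequivalent. The second-moment operator of $X$ is therefore block diagonal and scalar on each of the latter spaces. By \eqref{eq:factor}, these scalars are at most $b$. Since $\fp_0\subset V$, Lemma~\ref{lem:proj} gives
\[
\E\,d^2(\widetilde\Sigma,I)\le\E|P_VX|^2\le bp\le\frac pm\Bigl(1+\frac{Ch}{m}\Bigr).
\]
It remains to substitute $m\ge(q-1)/2$ and $h\le1+8\kappa$.

\emph{Lower bound.} We use the van Trees argument \cite{GL,Jupp}. Projecting onto $\M$ does not increase the error, so let $\widehat\Sigma$ take values in $\M$, and let $R$ be its maximal risk. Take $w\in C_c^\infty(\M)$ with $\int w^2=1$, and let $\rho(\Sigma,y)$ be $w(\Sigma)^2$ times the density of the data. The function $u=\frac12d^2(\Sigma,\widehat\Sigma(y))$ has $\Delta_\Sigma u\ge p$ and $|\nabla_\Sigma u|=d(\Sigma,\widehat\Sigma(y))$. The score has mean zero, and the Fisher information is $q/2$ times the metric. Integration by parts and the Cauchy--Schwarz inequality give
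\[
p^2\le\Bigl(\iint\langle\nabla u,\nabla\rho\rangle\Bigr)^2\le R\iint\frac{|\nabla\rho|^2}{\rho}=R\Bigl(\frac{qp}{2}+4\int|\nabla w|^2\Bigr).
\]
By Cheng's theorem \cite{Cheng}, the infimum of $\int|\nabla w|^2$ on a complete $p$-dimensional manifold with $\Ric\ge-\kappa$ is at most $(p-1)\kappa/4$. Hence $R\ge2p/(q+2\kappa)$.
\end{proof}

\begin{remark}[\textbf{The sample size condition}]
The order of the condition on $q$ cannot be lowered for all families at once. The full cone has $\kappa=n/4$ for $n\ge2$, and its minimax risk is infinite when $q<n$. To see this, let $\Sigma$ be a uniformly random rotation of $\operatorname{diag}(1,\dots,1,\eta)$. The data are then a uniformly rotated configuration with Gram matrix $W+\eta zz^\top$, where $W$ is a $q\times q$ Wishart matrix with $n-1$ degrees of freedom and $z$ is an independent Gaussian vector. Since $W$ has a density, the law of the data converges in total variation as $\eta\to0$, whereas $\log\det\Sigma\to-\infty$.
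\end{remark}

\begin{remark}[\textbf{Families built from anchors}]
If a set of anchors lies in $\M$, then so does every multi-parameter family $\mathcal F$ that \cite{MSM} constructs from them. When $\Sigma\in\mathcal F$, a nearest point to $\widetilde\Sigma$ in the closure of $\mathcal F$ has at most four times the risk of $\widetilde\Sigma$, by the triangle inequality. This bound involves the dimension of $\M$, which may be much larger than that of $\mathcal F$.
\end{remark}

\section{The inverse Gram operator}\label{sec:gram}

The smallest eigenvalue of $\Gamma_Y$ cannot be used to prove Theorem~\ref{thm:gram}. For diagonal matrices, it tends to zero as $n\to\infty$ with $m$ fixed. We therefore split $\C^n$ into blocks on which the smallest eigenvalue is well behaved, and then replace the blocks by deterministic operators one at a time.

Call a module of a simple Lie algebra $\fs$ \emph{standard} if $\fs$ is $\mathfrak{sl}(l)$, $\mathfrak{so}(l)$, or $\mathfrak{sp}(l)$ with $l\ge20$, and the module is the defining module $\C^l$ or its dual. In this case $\dim\fs\ge l^2/3$. The next result is proved in Appendix~\ref{sec:tech}.

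\begin{proposition}[\textbf{Basic blocks}]\label{prop:blocks}
There are universal constants $\varepsilon\in(0,1)$ and $C$ with the following property. Suppose that $L=\varepsilon m\ge1$, and let $\fl$ be one of the following algebras:
\begin{enumerate}
\item[(a)] $\gl(a_1)+\gl(a_2)+\gl(a_3)$ acting on $\C^{a_1}\otimes\C^{a_2}\otimes\C^{a_3}$, where $a_i\ge1$ and $\max a_i^2\le La_1a_2a_3$;
\item[(b)] $\fs+\gl(b)$ acting on $U\otimes\C^b$, where $\fs\subset\gl(U)$ is simple and closed under adjoints, $U$ is irreducible and not standard, and $b\le\dim U$.
\end{enumerate}
Then the Gram operator of $\fl$ for $m$ standard complex Gaussian samples satisfies $\E\bigl(m/\lambda_{\min}(\Gamma_Y)\bigr)^2\le C$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Put $L=\varepsilon m$. We may assume that $L\ge\max(3,12h)$. For a $\fg$-invariant subspace $B$, let $Z_B$ be the restriction of $Z$ to $B$ and let $Y_B$ be the projection of $Y$ onto $B$. Define operators on $\fg$ by
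\[
\langle Z,Q_BZ\rangle=|Z_B|^2,\qquad\langle Z,\Gamma_BZ\rangle=|Z_BY_B|^2 .
\]
By invariance of the trace form, $Q_B$ preserves each $\fg_\nu$ and is scalar on each simple ideal. For an orthogonal decomposition of $\C^n$ into invariant blocks, we have $\sum Q_B=I$ and $\sum\Gamma_B=\Gamma_Y$, and the $\Gamma_B$ are independent.

\emph{Step 1: choice of blocks.} Call $B$ \emph{basic} if $\fg$ acts on it through a subalgebra of an algebra in Proposition~\ref{prop:blocks}. Decompose $\C^n$ orthogonally into irreducible modules. Each of them, $W$, is unitarily a tensor product of nontrivial irreducible modules of distinct simple ideals, and the center acts on it by scalars. Let $U$ be a largest tensor factor (or $\C$ if there is none), and write $W=U\otimes\C^b$ and $a=\dim U$.

Suppose first that $b\ge a/L$, so that every factor has dimension at most $(L\dim W)^{1/2}$. As long as there are at least four factors, merge the two smallest. Their product has dimension at most $(\dim W)^{1/2}$. Thus $W$ is basic of type (a). If $b<a/L$ and $U$ is not standard, then $W$ is basic of type (b).

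Group the remaining modules according to the pair $(\fg_\nu,U)$, where $\fg_\nu$ is the ideal that acts on $U$. If the multiplicities $b$ in a group add up to at least $a/L$, partition the group into sums $U\otimes\C^{b}$ with $a/L\le b\le3a/L$. These sums are basic of type (a). Otherwise, call the sum of the whole group a \emph{deficient} block, with \emph{leader} $\fg_\nu$ and \emph{size} $a$. Each ideal leads at most two deficient blocks.

\emph{Step 2: a bound for each block.} Set $D_B=0$ if $B$ is basic, and $D_B=hP_\nu$ if $B$ is deficient with leader $\fg_\nu$. We claim that there are positive random variables $\xi_B$, depending only on $Y_B$, and a universal constant $C_1$ such that
\begin{equation}\label{eq:block}
mQ_B\preceq\xi_B(\Gamma_B+D_B),\qquad\E\xi_B\le C_1 .
\end{equation}
For basic blocks this follows from Proposition~\ref{prop:blocks}.

Let $B=U\otimes\C^b$ be deficient, so that $b<a/L$. Write $Z_B=Z_U\otimes I+I\otimes Z'$, where the traceless matrix $Z_U$ represents $P_\nu Z$. We have $|Z_U|^2=\tau|P_\nu Z|^2$ for some constant $\tau$. Summing over a Hermitian orthonormal basis of $\fg_\nu$ and using $\Omega\preceq hI$ gives $\tau\dim\fg_\nu\le ha$. Hence
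\begin{equation}\label{eq:leader}
a|Z_U|^2\le3h|P_\nu Z|^2,\qquad b|Z_U|^2\le\frac{3h}{L}|P_\nu Z|^2 .
\end{equation}
Let $s_1$ be the smallest squared singular value of $Y_B$ arranged as a $b\times ma$ matrix. Let $s_2$ be its largest squared singular value as an $a\times mb$ matrix. Then
\[
s_1|Z'|^2\le|(I\otimes Z')Y_B|^2\le2|Z_BY_B|^2+2s_2|Z_U|^2 .
\]
Since $|Z_B|^2=b|Z_U|^2+a|Z'|^2$, the first part of \eqref{eq:block} holds with
\[
\xi_B=\frac3\varepsilon+\frac{ma}{s_1}\Bigl(2+\frac{6s_2}{a}\Bigr).
\]
Proposition~\ref{prop:blocks}(a), applied to $\gl(b)$ with $ma$ samples, gives $\E(ma/s_1)^2\le C$. Since $mb\le a/\varepsilon$, the usual bound on the norm of a Gaussian matrix gives $\E(s_2/a)^2\le C$. The Cauchy--Schwarz inequality completes the proof of \eqref{eq:block}.

\emph{Step 3: replacing the blocks.} List the blocks as $B_1,\dots,B_T$, with the basic ones first and the deficient ones in order of nonincreasing size. Put $c=1/C_1$, and assume, as we may, that $cm\ge4h$. We first show that
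\begin{equation}\label{eq:credit}
cm\sum_{i<t}Q_{B_i}\succeq\sum_{i\le t}D_{B_i}\qquad\text{for every }t.
\end{equation}
It suffices to check this on an ideal $\fg_\nu$ that leads some $B_i$ with $i\le t$. Let $a$ be the size of that block. Every block with index at least $t$ is deficient, has size at most $a$, and has multiplicity $b<a/L$. The simple algebra $\fg_\nu$ cannot act nontrivially on such a $\C^b$, because $\dim\fg_\nu\ge a^2/3>b^2$. Among these blocks, it therefore acts only on the at most two that it leads. By \eqref{eq:leader}, on $\fg_\nu$ we have $\sum_{i<t}Q_{B_i}\succeq(1-6h/L)I\succeq I/2$. The right side of \eqref{eq:credit} is at most $2hI$ there, so \eqref{eq:credit} follows.

For $\eta>0$, define
\[
H_t=\eta I+\sum_{i\le t}(cmQ_{B_i}-D_{B_i})+\sum_{i>t}\Gamma_{B_i},\qquad
H_t'=H_{t-1}-\Gamma_{B_t}-D_{B_t}.
\]
The operator $H_t'$ is independent of $Y_{B_t}$ and is positive definite by \eqref{eq:credit}. For $H'\succ0$ and $Q\succeq0$, the map $\xi\mapsto(H'+Q/\xi)^{-1}$ is nondecreasing and concave, as simultaneous diagonalization shows. Thus \eqref{eq:block} and Jensen's inequality give
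\[
\E H_{t-1}^{-1}\preceq\E\bigl(H_t'+mQ_{B_t}/\xi_{B_t}\bigr)^{-1}\preceq\E\bigl(H_t'+cmQ_{B_t}\bigr)^{-1}=\E H_t^{-1}.
\]
Now $H_0=\eta I+\Gamma_Y$ and $H_T\succeq(cm-2h)I$. Letting $\eta\to0$, we conclude that $\Gamma_Y$ is almost surely invertible and that
\begin{equation}\label{eq:crude}
\E\Gamma_Y^{-1}\preceq(2C_1/m)I .
\end{equation}

\emph{Step 4: the leading constant.} Split the samples into two groups whose sizes $m_1,m_2$ differ by at most one, with Gram operators $\Gamma_1,\Gamma_2$. After enlarging the constant in the hypothesis, \eqref{eq:crude} applies to both. Put $\Delta_k=(m_kI-\Gamma_k)/m$ and $\Delta=\Delta_1+\Delta_2$. Then $\E\Delta=0$ and
\[
m\Gamma_Y^{-1}=I+\Delta+m\,\Delta\Gamma_Y^{-1}\Delta .
\]
For a unit $Z\in\fg$, we have $\E|\Delta_kZ|^2=m_km^{-2}\sum_i|Z_iZ|^2\le h/m$. Since $\Gamma_Y$ dominates both $\Gamma_1$ and $\Gamma_2$, independence and \eqref{eq:crude} give
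\[
\E\langle\Delta Z,\Gamma_Y^{-1}\Delta Z\rangle\le2\E\langle\Delta_1Z,\Gamma_2^{-1}\Delta_1Z\rangle+2\E\langle\Delta_2Z,\Gamma_1^{-1}\Delta_2Z\rangle\le\frac{Ch}{m^2}.\qedhere
\]
\end{proof}

\section{Comparison of natural projection and maximum likelihood}\label{sec:compare}

We now turn to the regime $q>n$, in which both estimators considered in \cite{MSM} are available. Let $\widehat C=q^{-1}\sum_ky_ky_k^\top$ and $W=\Sigma^{-1/2}\widehat C\Sigma^{-1/2}$. The number $c_{n,q}=\exp(-n^{-1}\E\log\det W)$ depends only on $n$ and $q$.

\begin{proposition}[\textbf{Risk of natural projection}]\label{prop:np}
Let $q\ge n+2$. For every totally geodesic family $\M$ of dimension $p$ and every $\Sigma\in\M$,
\[
\E\,d^2\bigl(\Pi_\M(c_{n,q}\widehat C),\Sigma\bigr)\le\frac{2p}{q-n-1}.
\]
\end{proposition}

\begin{proof}
Take $\Sigma=I$. By orthogonal invariance, $\E\log(c_{n,q}W)=0$. In view of Lemma~\ref{lem:proj}, it suffices to show that $F=\langle X,\log W\rangle$ has variance at most $2/(q-n-1)$ for each symmetric $X$ with $|X|=1$. Work in an eigenbasis of $W$, with eigenvalues $\lambda_i$. The divided differences $\ell_{ij}$ of the logarithm at $\lambda_i,\lambda_j$ satisfy $\ell_{ij}^2\le1/(\lambda_i\lambda_j)$. The gradient of $F$ with respect to the data therefore obeys
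\[
|\nabla F|^2=\frac4q\sum_{i,j}X_{ij}^2\ell_{ij}^2\lambda_i\le\frac4q\tr(X^2W^{-1}),\qquad\E|\nabla F|^2\le\frac4{q-n-1}.
\]
The function $F$ is smooth outside a set of codimension at least three, so it lies in the Gaussian Sobolev space. It is even in the data, so its Hermite expansion has no linear term. Hence $\Var F\le\frac12\E|\nabla F|^2$.
\end{proof}

By \eqref{eq:ric}, we can take $\kappa\le n/4$ for every family. Together with the lower bound in Theorem~\ref{thm:main}, Proposition~\ref{prop:np} shows that rescaled natural projection is asymptotically minimax, uniformly in $\M$, as $q/n\to\infty$. Despite the local agreement established in \cite{MSM}, maximum likelihood does not share this property.

\begin{proposition}[\textbf{Failure of maximum likelihood}]\label{prop:mle}
Let $q\ge n\ge3$, $k=n-1$, and $\gamma=(k-1)/(8q)$. On the totally geodesic family
\[
\M=\bigl\{A\oplus(\det A)^{-\gamma}:A\in\Sp(k)\bigr\},
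\]
the maximum likelihood estimator has risk at least $k^2(k-1)^4/(1024\,q^4)$.
\end{proposition}

\begin{proof}
The family is totally geodesic because $\log\det$ is affine along geodesics. Take $\Sigma=I$. Let $S$ be the leading $k\times k$ block of $\widehat C$ and let $s$ be its last diagonal entry. The estimator minimizes
\[
\tr(A^{-1}S)+(1-\gamma)\log\det A+s(\det A)^\gamma .
\]
At a fixed determinant, the trace is smallest when $A$ is proportional to $S$, so $A=e^tS$. Stationarity in $t$ gives $e^{-t}=1-\gamma+\gamma s(\det A)^\gamma\ge1-\gamma$, whence $t\le2\gamma$. The logarithm of the last diagonal entry of the estimate is $x=-\gamma(kt+\log\det S)$. Bartlett's decomposition and Jensen's inequality give
\[
\E\log\det S\le\sum_{i=0}^{k-1}\log(1-i/q)\le-\frac{k(k-1)}{2q}.
\]
Hence $\E x\ge\gamma k(k-1)/(4q)=k(k-1)^2/(32q^2)$. The risk is at least $\E x^2\ge(\E x)^2$.
\end{proof}

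This family has $2p=n(n-1)$. For $q\ge2n$, the ratio of the two risks is therefore at least a constant times $n^4/q^3$, which diverges when $q=o(n^{4/3})$. The cause is that the likelihood penalizes an overestimated variance only linearly in its logarithm. The last coordinate is then unable to resist the bias of $\log\det S$.

\section{Case study: separable covariances with shared factors}\label{sec:case}

The constant $\kappa$ is easy to compute from \eqref{eq:ric}. For an orthonormal basis of all symmetric $a\times a$ matrices,
\[
\sum_i|[X,X_i]|^2=a|X|^2-(\tr X)^2 .
\]
If an unrestricted factor of size $a\ge2$ is repeated $\mu$ times in the covariance, its metric is multiplied by $\mu$. Its traceless directions then have Ricci curvature $-a/(4\mu)$.

For the separable family $A_1\otimes\dots\otimes A_k$ with sizes $a_i\ge2$, this gives
\[
p=\sum_{i=1}^k\frac{a_i(a_i+1)}2-k+1,\qquad\kappa=\frac{\max_ia_i^2}{4n}.
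\]
Thus $\kappa$ recovers the sample size scale of \cite{FORW,HC}, and Theorem~\ref{thm:main} supplies the leading constant of the minimax risk uniformly in $k$. Those papers also give information that we do not: they treat maximum likelihood itself, and they cover a single observation when $\kappa$ is small enough.

Next, suppose that several independent arrays share some of their row and column covariances. Given a graph without loops or isolated vertices, place an unknown $A_i\in\Sp(a_i)$ with $a_i\ge2$ at each vertex, and let $\Sigma$ be the direct sum of $A_i\otimes A_j$ over the edges. This family is totally geodesic, with
\[
\kappa=\max_i\frac{a_i}{4\sum_{j\sim i}a_j}.
\]
The sample size required by Theorem~\ref{thm:main} depends only on this local ratio, and not on the size of the graph.

Finally, $\kappa=0$ when the elements of $V$ commute. This case covers every log-linear model for variances, as well as the one-parameter geodesic families of \cite{MSM}, with or without a scale parameter. The minimax risk is then $(2p/q)(1+O(1/q))$ for $q\ge C$, whatever the anchors.

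\section{Conclusions}\label{sec:concl}

For zero-mean Gaussian data with covariance in a totally geodesic family, the classical risk $2p/q$ is accurate as soon as the sample size is large compared with $1+\kappa$. Natural projection achieves this risk when it is applied to a suitable matrix. A rescaled sample covariance is enough when $q\gg n$, and the barycenter of Definition~\ref{def:est} is enough in the whole range. Maximum likelihood can be worse by an unbounded factor, even for data without noise.

Several questions remain. We have not optimized the universal constant, and we have not studied the cost of computing the barycenter. The proof uses Gaussianity and a correctly specified family. It would also be valuable to find the leading constant for multi-parameter families that are not totally geodesic, where the extrinsic curvature should play a role.

\appendix
\section{Technical results}\label{sec:tech}

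\begin{lemma}[\textbf{Existence of the posterior}]\label{lem:proper}
If $m>4h$, then for almost every $Y$ the measure $f_A(Y)\,dA$ on $\N$ is finite and has finite moments of all orders.
\end{lemma}

\begin{proof}
Let $X\in\fp$ have eigenvalues $x_j$, and put $\|X\|_1=\sum_j|x_j|$. The eigenvalues $\alpha$ of $\ad X$ on $\fg$ are symmetric about zero. In an eigenbasis of $X$,
\begin{equation}\label{eq:roots}
\sum_\alpha|\alpha|=\sum_{i,j,k}|x_j-x_k|\,|(Z_i)_{jk}|^2\le2h\|X\|_1 .
\end{equation}
The density of $dA$ in the coordinates $A=e^X$ is $\prod_\alpha\frac{\sinh(\alpha/2)}{\alpha/2}\le e^{h\|X\|_1}$. It therefore suffices to prove that $\phi_Y(e^X)\ge2h\|X\|_1-C_Y$.

Let $U(X)$ be the sum of the eigenspaces of $X$ with nonnegative eigenvalues. Every $X$ is conjugate, by a unitary element of $G$, into a fixed maximal abelian subspace of $\fp$. Up to $G$, there are thus finitely many subspaces $U(X)$. By Sard's theorem, almost every $Y$ is a regular value of each of the corresponding maps $G\times U^m\to\C^{n\times m}$, $(g,Y_0)\mapsto gY_0$. Fix such a $Y$.

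If $Y\in U(X)^m$, regularity gives $\fg Y+U(X)^m=\C^{n\times m}$. Let $t>0$. An eigenvector of $\ad X$ with $\alpha>-t$ maps $U(X)$ into the eigenspaces of $X$ with eigenvalues greater than $-t$. Hence
\[
m\,\#\{j:x_j\le-t\}\le\#\{\alpha:\alpha\le-t\}.
\]
Integrating in $t$ and using \eqref{eq:roots}, we obtain $m\sum_{x_j<0}|x_j|\le h\|X\|_1$. Thus $m\tr X\ge(m-2h)\|X\|_1$. If instead $Y\notin U(X)^m$, then $\phi_Y(e^{tX})$ grows exponentially in $t$.

In both cases, for $\|X\|_1=1$, the quotient $(\phi_Y(e^{tX})-\phi_Y(I))/t$ eventually exceeds $2h$. It is continuous in $X$, and it is nondecreasing in $t$ by convexity. By compactness, it exceeds $2h$ for all such $X$ beyond a common value of $t$.
\end{proof}

The next lemma adapts to matrices the change of variables in Barthe's proof of the Brascamp--Lieb integral inequality \cite{Barthe}.

\begin{lemma}[\textbf{A determinant integral}]\label{lem:transport}
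Let $\fl$ be closed under adjoints, with dimension $r$, leverage $h$, and Hermitian part $\fl_H$. For every $c>0$,
\[
\int_{\fl_H}\det(I+X^2)^{-c-3h}\,dX\le(\pi/c)^{r/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x/\sqrt{1+x^2}$, and let $T(X)$ be the orthogonal projection of $\psi(X)$ onto $\fl_H$. In an eigenbasis of $X$, the derivative $D\psi(X)$ multiplies the $(j,k)$ entry by the divided difference
\[
\psi[x_j,x_k]\ge\min\{\psi'(x_j),\psi'(x_k)\}\ge\psi'(x_j)\psi'(x_k).
\]
Thus $DT$ is positive definite everywhere, and $T$ is injective. Choose the basis $Z_i$ to diagonalize $DT(X)$. Concavity of the logarithm gives
\[
\log\det DT(X)\ge\sum_{i,j,k}|(Z_i)_{jk}|^2\log\psi[x_j,x_k]\ge2\sum_j\Omega_{jj}\log\psi'(x_j)\ge-3h\log\det(I+X^2).
\]
Also, $|T(X)|^2\le\sum_j\psi(x_j)^2\le\log\det(I+X^2)$. The integrand is therefore at most $e^{-c|T(X)|^2}\det DT(X)$, and a change of variables finishes the proof.
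\end{proof}

For spaces of matrices $\mathfrak a$ and $\mathfrak b$, define
\[
\sigma(\mathfrak a)=\max_{Z\in\mathfrak a,\,|Z|\le1}\|Z\|,\qquad
\beta_m(\mathfrak a,\mathfrak b)=\E\max_{\substack{Z\in\mathfrak a,\ Z'\in\mathfrak b\\|Z|,|Z'|\le1}}\bigl|\langle ZY,Z'Y'\rangle\bigr|,
\]
where $Y,Y'$ are independent standard complex Gaussian matrices with $m$ columns. The quantity $\beta_m$ is symmetric, and it is subadditive over orthogonal decompositions of each argument. For a space closed under adjoints, $\sigma^2\le\min(1,h)$.

\begin{lemma}[\textbf{Inverse moments of the smallest eigenvalue}]\label{lem:moment}
Let $\fl$ be closed under adjoints, with dimension $r$, leverage $h$, and $\sigma=\sigma(\fl)$. Suppose that $m\ge48\max(1,h,\sigma^2\sqrt r)$ and $\beta_m(\fl,\fl)\le m/8$. Then $\xi=m/\lambda_{\min}(\Gamma_Y)$ satisfies $\E\xi^2\le C$.
\end{lemma}

\begin{proof}
Jensen's inequality and the rotation $(Y,Y')\mapsto(Y+Y',Y-Y')/\sqrt2$ give
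\begin{equation}\label{eq:decouple}
\E\|\Gamma_Y-mI\|\le\E\|\Gamma_Y-\Gamma_{Y'}\|\le2\beta_m(\fl,\fl).
\end{equation}
Hence $\lambda_{\min}\ge m/2$ with probability at least $1/2$. The function $\lambda_{\min}^{1/2}=\min_{|Z|=1}|ZY|$ is $\sigma$-Lipschitz in $Y$, so Gaussian concentration yields
\begin{equation}\label{eq:conc}
\mathbb P(\xi>8)\le e^{-m/(8\sigma^2)}.
\end{equation}

We next prove a crude bound on a high moment. Put $k=\lfloor m/(2\sigma^2)\rfloor$, so that $k\ge8$ and $k\ge m/(4\sigma^2)$. Every singular value of $Z\in\fl$ is at most $\sigma|Z|$. By concavity of the logarithm, $\det(I+Z^*Z)\ge(1+\sigma^2|Z|^2)^{1/\sigma^2}$. Since $\E e^{-|ZY|^2}=\det(I+Z^*Z)^{-m}$, it follows that
\begin{equation}\label{eq:annealed}
\E\int_\fl(\sigma|Z|)^{2k}e^{-|ZY|^2}\,dZ\le\int_\fl\det(I+Z^*Z)^{-m/2}\,dZ .
\end{equation}
Write $Z=X_1+iX_2$ with $X_1,X_2$ Hermitian. Weyl's inequality for singular values gives $s_{2j-1}(X_1)\le s_j(Z)$, so $\det(I+X_1^2)\le\det(I+Z^*Z)^2$, and likewise for $X_2$. Lemma~\ref{lem:transport} with $c=m/16$ therefore bounds the right side of \eqref{eq:annealed} by $(16\pi/m)^r$.

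The Gaussian integral on the left is infinite if $\Gamma_Y$ is singular. Otherwise it is at least $\pi^r\sigma^{2k}k!\,\lambda_{\min}^{-k}/\det\Gamma_Y$. Consequently,
\[
\E\frac{\xi^k}{\det(\Gamma_Y/m)}\le16^r\,\frac{(m/\sigma^2)^k}{k!}\le16^r(4e)^k .
\]
Since $\tr\Gamma_Y=\tr(Y^*\Omega Y)$ and $\tr\Omega=r$, we also have
\[
\E\det(\Gamma_Y/m)\le\E\,e^{\tr\Gamma_Y/m-r}=e^{-r}\det(I-\Omega/m)^{-m}\le e^r .
\]
The Cauchy--Schwarz inequality gives $(\E\xi^{k/2})^{2/k}\le4e(16e)^{r/k}$, and hence $\E\xi^4\le Ce^{64r\sigma^2/m}$. Combining this with \eqref{eq:conc}, we obtain
\[
\E\xi^2\le64+C\exp\Bigl(\frac{32r\sigma^2}{m}-\frac{m}{16\sigma^2}\Bigr).
\]
The exponent is negative because $m\ge48\sigma^2\sqrt r$.
\end{proof}

The next bound is due in essence to Haagerup and Thorbj{\o}rnsen \cite{HT} and Pisier \cite{Pisier}. It was used for separable covariances in \cite{FORW}. We include Pisier's short argument.

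\begin{lemma}[\textbf{Tensor factors}]\label{lem:pisier}
Let $\gl(a)$ and $\gl(b)$ act on factors, equal or distinct, of a tensor product of dimension $D$. If $\max(a,b)^2\le LD$ and $L\le m$, then $\beta_m(\gl(a),\gl(b))\le C\sqrt{Lm}$.
\end{lemma}

\begin{proof}
If the factors are equal, arrange $Y$ and $Y'$ as $a\times(mD/a)$ matrices. Conditioning on $Y$ gives
\[
\beta_m=\frac aD\,\E\|Y'Y^*\|\le\frac{Ca}{D}\sqrt a\,\bigl(\sqrt a+\sqrt{mD/a}\bigr)\le C\sqrt{Lm}.
\]
If they are distinct, cut $Y$ and $Y'$ into $s=mD/(ab)$ slices of size $a\times b$. Then $\beta_m=(\sqrt{ab}/D)\,\E\|M\|$, where $M=\sum_{k\le s}Y_k'\otimes\overline{Y_k}$. For a word $w\in\{1,\dots,s\}^{2\ell}$, put
\[
t_w=\E\tr\bigl(Y_{w_1}Y_{w_2}^*\cdots Y_{w_{2\ell-1}}Y_{w_{2\ell}}^*\bigr),\qquad t=\E\tr(Y_1Y_1^*)^\ell .
\]
Wick's formula shows that $0\le t_w\le t$. Since $\sum_kY_k$ has the law of $\sqrt s\,Y_1$, we have $\sum_wt_w=s^\ell t$. Therefore $\E\tr(MM^*)^\ell=\sum_wt_w^2\le s^\ell t^2$. For $\ell=a+b$ we have $t\le a\,\E\|Y_1\|^{2\ell}\le(C(a+b))^\ell$. Thus $\E\|M\|\le C\sqrt s\,(a+b)$, and $\beta_m\le C(a+b)\sqrt{m/D}$.
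\end{proof}

We also need a weak form of the known classification of small modules (cf.\ \cite{Luebeck}).

\begin{lemma}[\textbf{Small modules}]\label{lem:small}
Let $\fs$ be simple of dimension $r$, and let $U$ be a nontrivial irreducible module of dimension $a$ that is not standard. Then one of the following holds:
\begin{enumerate}
\item[(i)] $r^3\le Ca^2$;
\item[(ii)] $U\subset E\otimes E'$ for standard modules $E,E'$ of dimension $l$, with $a\ge l^2/C$ and $|Z_U|^2\ge l\,|Z_E|^2/C$ for all $Z\in\fs$.
\end{enumerate}
\end{lemma}

\begin{proof}
Alternative (i) holds when $r$ is bounded, so let $\fs$ be classical with $l\ge20$. Write the weights in the usual coordinates on $\R^t$. Here $t=l$ for $\mathfrak{sl}(l)$, where weights are taken modulo constants, and $t=\lfloor l/2\rfloor$ otherwise.

If some weight has no value repeated at least $t-2$ times, its permutations give at least $\binom t3$ weights. If $\fs\ne\mathfrak{sl}(l)$ and the repeated value of some weight is nonzero, even sign changes give at least $2^{t-3}$ weights. In both cases (i) holds. We may thus assume that every weight is represented by an integer vector with at most two nonzero coordinates.

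Let $\lambda$ be the highest weight. Root strings are unbroken, so moving one unit from a coordinate of modulus at least two to a zero coordinate produces another weight. If $\sum|\lambda_j|\ge3$, one or two such moves produce three nonzero coordinates, which is excluded. As $U$ is neither trivial nor standard, $\sum|\lambda_j|=2$. Hence $U$ lies in a symmetric square, an exterior square, or $E\otimes E^*$.

The weights of $U$ include all permutations of a vector with two nonzero coordinates, each $\pm1$. For $\fs\ne\mathfrak{sl}(l)$ we may take both signs positive. Thus $a\ge\binom t2$. At a Hermitian diagonal element with coordinates $x$, the squares of these weights add up to at least $(t-2)|x|^2$, while $|Z_E|^2\le2|x|^2$. The two trace forms on $\fs$ are proportional, so (ii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
We show that, for $1\le L\le m$, each algebra $\fl$ in the statement satisfies
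\begin{equation}\label{eq:goal}
h\le CL,\qquad\sigma(\fl)^2\sqrt{\dim\fl}\le CL,\qquad\beta_m(\fl,\fl)\le C\sqrt{Lm}.
\end{equation}
Lemma~\ref{lem:moment} then applies when $L=\varepsilon m$ and $\varepsilon$ is small. In both cases $\fl$ acts irreducibly on a space of some dimension $D$, so $h=\dim\fl/D$.

\emph{Case (a).} Put $a=\max a_i$. The orthogonal decomposition $\fl=\gl(a_1)\oplus\mathfrak{sl}(a_2)\oplus\mathfrak{sl}(a_3)$ gives $\dim\fl\le3a^2$ and $\sigma^2\le3a/D$. Together with Lemma~\ref{lem:pisier}, this proves \eqref{eq:goal}.

\emph{Case (b).} Put $a=\dim U$ and $r=\dim\fs$. We first consider $\fs$ acting on $U$ alone, and claim that for every $s\ge1$,
\begin{equation}\label{eq:U}
r\le Ca,\qquad\sigma_U^2\sqrt r\le C,\qquad\beta^U_s(\fs,\fs)\le C\sqrt s .
\end{equation}

In alternative (ii) of Lemma~\ref{lem:small}, we have $r\le l^2$ and $\|Z_U\|\le2|Z_E|$, which gives the first two bounds. The embedding of $U$ in $E\otimes E'$ can be taken isometric, and the Frobenius norms of $Z$ on these two spaces are comparable. By Jensen's inequality, discarding the Gaussian components orthogonal to $U$ can only decrease the expected maximum that defines $\beta_s$. The third bound thus follows from case (a), with dimensions $(l,l,1)$ and $L=1$.

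In alternative (i), put $h_U=r/a$, so that $\sum_iZ_i^2=h_UI$ on $U$ and $rh_U^2\le C$. The first two bounds follow, since $\sigma_U^2\le h_U$. Moreover, $\beta_s^U=\E\|M\|$, where $M_{ij}=\langle Z_iY,Z_jY'\rangle$. Wick's formula has four terms and gives
\[
\E\tr(MM^*)^2=2s^2h_U^2r+sh_U^4a+s\sum_{i,j,k,l}\tr\bigl((Z_jZ_lZ_iZ_k)(Z_lZ_jZ_kZ_i)\bigr).
\]
By the Cauchy--Schwarz inequality, the last sum has modulus at most $h_U^4a$. Hence $\E\|M\|^4\le2rh_U^2s(s+h_U)\le Cs^2$. This proves \eqref{eq:U}.

We return to $\fl=\fs\oplus\gl(b)$ on $U\otimes\C^b$. Since $b\le a$,
\[
h=\frac{r+b^2}{ab}\le C,\qquad
\sigma^2\sqrt{\dim\fl}\le\Bigl(\frac{\sigma_U^2}{b}+\frac1a\Bigr)(\sqrt r+b)\le C .
\]
Also, $\beta_m(\fs,\fs)=\beta^U_{mb}(\fs,\fs)/b\le C\sqrt m$, and $\beta_m(\gl(b),\gl(b))\le C\sqrt m$ by Lemma~\ref{lem:pisier}.

It remains to bound the cross term. Let $\Theta$ be the maximum of $|ZY|$ over unit $Z\in\fs$. By \eqref{eq:decouple}, $\E\Theta^2\le Cm$. Condition on $Y$, and let $F_Z(Y')$ be the maximum of $|\langle ZY,Z'Y'\rangle|$ over unit $Z'\in\gl(b)$. On $U\otimes\C^b$, the algebra $\gl(b)$ has $\Omega=(b/a)I$ and $\sigma^2=1/a$. For unit $Z$, the function $F_Z$ therefore has mean at most $\Theta\sqrt{b/a}$ and Lipschitz constant at most $\Theta/\sqrt a$. It is a seminorm in $Z$, and the unit sphere of $\fs$ has a $\frac12$-net of at most $5^{2r}$ points. Gaussian concentration and a union bound give
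\[
\beta_m(\fs,\gl(b))\le C\bigl(\sqrt{b/a}+\sqrt{r/a}\bigr)\,\E\Theta\le C\sqrt m .
\]
This completes the proof of \eqref{eq:goal}.
\end{proof}

\end{document}
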